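# A Short Stability Proof for Delay-Adaptive Control of First-order Hyperbolic PIDEs

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the theorem of Wang, Qi and Krstic on delay-adaptive control of a first-order hyperbolic partial integro-differential equation (PIDE). For continuous coefficients, known bounds on the delay, and an adaptation gain below their threshold, every classical solution obeys a global $L^2$ estimate, and its plant and actuator states tend to zero uniformly in space. The update law is normalized by one plus the energy, as their Lyapunov functional requires. The proof uses one kernel equation and one Lyapunov functional. It needs no $H^1$ energy estimate, no Barbalat-type lemma and no Agmon inequality. Separately, we prove well-posedness for compatible $H^1$ data when the boundary trace of the kernel has bounded variation.

**Keywords:** first-order hyperbolic PIDE, delay-adaptive control, input delay, backstepping, integral delay equation

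## 1 Introduction

Transport with recirculation or nonlocal coupling, as in pipelines and heat exchangers, is often modeled by first-order hyperbolic PIDEs. The actuator of such a process may act through a long delay whose length is poorly known. A controller must then compensate for the delay while estimating it.

Backstepping for these plants goes back to Krstic and Smyshlyaev [2]. Delay compensation introduces further kernel equations, whose analysis can be laborious; see [3] for a recent example. Karafyllis and Krstic [4] showed that first-order hyperbolic equations can be rewritten as integral delay equations. In [5], such an equation was derived for a coupled system by means of backstepping.

Adaptive backstepping for hyperbolic equations is treated in the book [6]. Following that book, Lamarque, Bhan, Shi and Krstic [7] used characteristics to pass from $L^2$ convergence to pointwise convergence, for a delay-free plant with an unknown coefficient. They obtain $L^2$ convergence by bounding the derivative of the energy and applying Barbalat's lemma.

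For ordinary differential equations with an unknown input delay, Bresch-Pietri and Krstic [8] developed a normalized update law with a logarithmic Lyapunov functional. A least-squares design for hyperbolic cascades appears in [9]. Wang, Qi and Krstic [1] carried the Lyapunov design over to hyperbolic PIDEs. Their proof involves six backstepping kernels and four further kernels built from them. It then uses three Lyapunov functionals, two of them at the $H^1$ level, together with two convergence lemmas and Agmon's inequality.

This paper proves Theorem 1 of [1] by a shorter route. The controller, the update law and the $L^2$ Lyapunov functional are those of [1], and the Lyapunov step follows the pattern of [1, 8]. The delay-equation viewpoint comes from [4, 5], and the use of characteristics for pointwise bounds comes from [6, 7]. The contributions are the following.

(1) The delay compensation is expressed through one scalar function that does not depend on the delay. The target system follows from Leibniz's rule, without differentiating this function.

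(2) Uniform regulation is read off from the $L^2$ dissipation inequality. That inequality makes two boundary signals square integrable. The squared norms of the states are integrals of the squared signals over sliding windows, so they tend to zero. This replaces both $H^1$ functionals of [1] and also avoids the Barbalat step of [7].

Section 2 reduces the plant to a scalar delay equation, and Section 3 sets up the adaptive loop. Section 4 proves the theorem and then treats well-posedness. Section 5, which is not used in the proof, checks that the result covers the design and gain range of [1], and explains the normalization. Section 6 concludes.

**Notation.** Function spaces are over $(0,1)$ unless indicated, and $\|\cdot\|$ is the $L^2$ norm. We write
$$\langle\varphi,\psi\rangle=\int_0^1(1+x)\varphi(x)\psi(x)\,\mathrm dx,\qquad \|\varphi\|_*^2=\langle\varphi,\varphi\rangle .$$
The letter $C$ denotes positive constants. We use the elementary fact that the identity plus a Volterra operator with kernel bounded by $\kappa$ is invertible on $L^2$ and on $L^\infty$, with inverse of norm at most $1+\kappa e^{\kappa}$.

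## 2 Problem statement and the non-adaptive controller

Let $g$ be continuous on $[0,1]$, let $f$ be continuous on $\{0\le y\le x\le1\}$, and set
$$(\mathcal Au)(x)=u'(x)+g(x)u(0)+\int_0^xf(x,y)u(y)\,\mathrm dy. \tag{1}$$
The plant is $u_t=\mathcal Au$, $u(1,t)=U(t-D)$, with $D>0$. Representing the delay by a transport equation gives the cascade
$$u_t=\mathcal Au,\qquad u(1,t)=v(0,t),\qquad Dv_t=v_x,\qquad v(1,t)=U(t). \tag{2}$$
As in [1], both states are measured and solutions are classical:
$$u,v\in C([0,\infty);H^1)\cap C^1([0,\infty);L^2).$$

We need only the inverse backstepping transformation of [2], and we include its construction.

**Lemma 1.** *There is a continuous kernel $l$ such that the operator*
$$(\Lambda w)(x)=w(x)+\int_0^xl(x,y)w(y)\,\mathrm dy \tag{3}$$
*is an isomorphism of $L^2$ and of $H^1$, and $\mathcal A\Lambda w=\Lambda w'$ for all $w\in H^1$.*

*Proof.* Define $l$ by
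$$l(x,x-s)=-g(s)-\int_0^{x-s}F(s+y,y)\,\mathrm dy,\qquad F(x,y)=f(x,y)+\int_y^xf(x,\zeta)l(\zeta,y)\,\mathrm d\zeta. \tag{4}$$
Successive approximations converge uniformly, since the $n$th correction at $(x,y)$ is at most $C(\|f\|_\infty y)^n/n!$.

Write the integral in (3) as $\int_0^xl(x,x-s)w(x-s)\,\mathrm ds$ and differentiate:
$$(\Lambda w)'(x)=(\Lambda w')(x)-g(x)w(0)-\int_0^xF(x,y)w(y)\,\mathrm dy. \tag{5}$$
The last integral equals $\int_0^xf(x,y)(\Lambda w)(y)\,\mathrm dy$, and $(\Lambda w)(0)=w(0)$. Hence $\mathcal A\Lambda w=\Lambda w'$.

Invertibility on $L^2$ follows from the Volterra form of (3). After the substitution $w(y)=w(0)+\int_0^yw'$, equation (5) is a Volterra equation for $w'$ with bounded kernel. This gives invertibility on $H^1$. ∎

Put $a(s)=l(1,1-s)$ for $0\le s\le1$ and $a(s)=0$ for $s>1$. By Lemma 1, $w=\Lambda^{-1}u$ satisfies
$$w_t=w_x,\qquad w(1,t)+\int_0^1a(s)w(1-s,t)\,\mathrm ds=v(0,t). \tag{6}$$
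Let $\xi(t)=w(1,t)$, and extend $\xi$ and $U$ to negative times by the initial data. Then
$$w(x,t)=\xi(t+x-1),\qquad v(x,t)=U(t+D(x-1)), \tag{7}$$
and the cascade becomes the scalar equation
$$\xi(t)+\int_0^1a(s)\xi(t-s)\,\mathrm ds=U(t-D). \tag{8}$$

For $\delta>0$ define
$$(T_\delta z)(x)=z(x)+\int_0^{\delta x}a(s)\,z\Big(x-\frac s\delta\Big)\mathrm ds,\qquad (E_\delta w)(x)=\int_{\delta x}^{1}a(s)\,w(1+\delta x-s)\,\mathrm ds, \tag{9}$$
where $(E_\delta w)(x)=0$ if $\delta x\ge1$. Equation (8) at time $t+Dx$ reads $v=T_Dz+E_Dw$, with $z(x,t)=\xi(t+Dx)$. When $D$ is known, the controller imposes $z(1,t)=0$, so that $\xi$ vanishes from time $D$ on.

## 3 The delay-adaptive feedback

### 3.1 Adaptive controller

**Assumption 1.** Constants $\underline D$ and $\overline D$ with $0<\underline D\le D\le\overline D$ are known.

The estimate $\hat D$ is a locally Lipschitz function of time with values in $[\underline D,\overline D]$, and $\tilde D=D-\hat D$.

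The operator $T_\delta$ is the identity plus a Volterra operator with kernel $\delta a(\delta(x-y))$. Thus $T_\delta$, $T_\delta^{-1}$ and $E_\delta$ are bounded on $L^2$, uniformly for $\delta\in[\underline D,\overline D]$, and they depend continuously on $\delta$. We omit the subscript when $\delta=\hat D(t)$.

Define $z$ by
$$v=Tz+Ew. \tag{10}$$
The certainty-equivalence controller imposes $z(1,t)=0$, that is,
$$U(t)=(Ew)(1,t)+\hat D(t)\int_0^1a\big(\hat D(t)(1-y)\big)z(y,t)\,\mathrm dy. \tag{11}$$

### 3.2 Target system under an unknown delay

Let $(J_\delta h)(x)=\delta^{-2}\int_0^{\delta x}s\,a(s)\,h(x-s/\delta)\,\mathrm ds$, and set
$$P_1=T^{-1}Ew_x,\qquad P_2=T^{-1}\big(Jz_x+xEw_x\big). \tag{12}$$

**Lemma 2.** *Along a solution of (2) and (11), $z(\cdot,t)\in H^1$ and $t\mapsto z(\cdot,t)$ is locally Lipschitz in $L^2$. For almost every $t$,*
$$Dz_t=z_x-\tilde DP_1-D\dot{\hat D}P_2,\qquad z(0,t)=w(1,t),\qquad z(1,t)=0. \tag{13}$$

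*Proof.* For $z,w\in H^1$, Leibniz's rule applied to (9) gives the following identities in $L^2$:
$$(T_\delta z)'=T_\delta z'+\delta a(\delta x)z(0),\qquad (E_\delta w)'=\delta E_\delta w'-\delta a(\delta x)w(1), \tag{14}$$
$$\partial_\delta T_\delta z=J_\delta z'+xa(\delta x)z(0),\qquad \partial_\delta E_\delta w=xE_\delta w'-xa(\delta x)w(1). \tag{15}$$
By (14) and $(T_\delta z)(0)=z(0)$, the operators $E_\delta$ and $T_\delta^{-1}$ are uniformly bounded on $H^1$. So $z=T^{-1}(v-Ew)$ is bounded in $H^1$ on bounded time intervals. Taking difference quotients in (10) and using (15), we see that $z$ is locally Lipschitz in $L^2$ and that the chain rule applies wherever $\dot{\hat D}$ exists.

At $x=0$, equations (6) and (10) give $z(0,t)=w(1,t)$. Therefore the two boundary terms in (14) cancel, and so do those in (15). Differentiating (10) and using $w_t=w_x$ leaves
$$v_x=Tz_x+\hat DEw_x,\qquad v_t=Tz_t+Ew_x+\dot{\hat D}\,(Jz_x+xEw_x).$$
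Insert these into $Dv_t=v_x$ and apply $T^{-1}$. ∎

### 3.3 Update law

Fix $b>2\overline D$, which is called $b_1$ in [1], and put
$$N=\tfrac12\|w\|_*^2+\tfrac b2\|z\|_*^2,\qquad S=2\|w\|^2+\|z\|^2+z(0)^2. \tag{16}$$
The update law, required to hold for almost every $t$, is
$$\dot{\hat D}=\theta\operatorname{Proj}\{\tau\},\qquad \tau=-\frac{b\langle z,P_1\rangle}{1+N}. \tag{17}$$
Here $\operatorname{Proj}\{\tau\}=0$ if $\hat D=\underline D$ and $\tau<0$, or if $\hat D=\overline D$ and $\tau>0$. Otherwise $\operatorname{Proj}\{\tau\}=\tau$. In every case,
$$|\operatorname{Proj}\{\tau\}|\le|\tau|,\qquad \tilde D\,(\tau-\operatorname{Proj}\{\tau\})\le0 .$$

The gain satisfies the condition of [1]:
$$0<\theta<\theta^*=\frac{m\min\{1,b\}}{2b^2L^2},\qquad m=\min\{\underline D,\;b-2\overline D\}. \tag{18}$$
We allow $L$ to be any positive constant such that
$$\|P_1\|_*^2+\|P_2\|_*^2\le\tfrac32L^2S \tag{19}$$
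for all $\hat D\in[\underline D,\overline D]$ and all $w,z\in H^1$ with $z(0)=w(1)$ and $z(1)=0$.

**Remark 1.** Condition (19) adds no hypothesis to those of [1]. The constant that defines $\theta^*$ there satisfies (19) whenever it is finite, and otherwise no gain is admissible in [1]. See Section 5.2.

## 4 Global stability under the delay-adaptive control

**Theorem 1** (Wang, Qi and Krstic [1]). *Let $f$ and $g$ be continuous and let Assumption 1 hold. Consider the plant (2), the controller (11) and the update law (17), with $b>2\overline D$ and a gain satisfying (18)–(19). Put*
$$\Psi(t)=\|u(\cdot,t)\|^2+\|v(\cdot,t)\|^2+\tilde D(t)^2.$$
*There are constants $R,\rho>0$ such that every classical solution satisfies*
$$\Psi(t)\le R\big(e^{\rho\Psi(0)}-1\big),\qquad t\ge0, \tag{20}$$
*and*
$$\lim_{t\to\infty}\max_{x\in[0,1]}|u(x,t)|=\lim_{t\to\infty}\max_{x\in[0,1]}|v(x,t)|=0. \tag{21}$$

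The proof has two steps.

- One Lyapunov inequality gives (20) and shows that $S$ is integrable in time.
- The formulas (7) turn this integrability into (21).

In both steps, $C$ depends only on $f$, $g$, $b$, $\underline D$ and $\overline D$.

### 4.1 The stability estimate

Since $u=\Lambda w$ and $v=Tz+Ew$,
$$C^{-1}N\le\|u\|^2+\|v\|^2\le CN. \tag{22}$$
By (6), (13) and integration by parts,
$$\dot N=-\tfrac12w(0,t)^2-\tfrac12\|w\|^2-\frac b{2D}\|z\|^2-\frac{b-2D}{2D}z(0,t)^2+\frac{\tilde D}{D}(1+N)\tau-b\dot{\hat D}\langle z,P_2\rangle. \tag{23}$$

Let $\sigma=3m/(4b)$. From $b\ge2\overline D+m\ge3m$ we get
$$\sigma\le\frac14,\qquad \frac b{2D}>1,\qquad \frac{b-2D}{2D}\ge\frac mb\ge\sigma .$$
Hence the first four terms on the right of (23) sum to at most $-\sigma S$.

For the last term, use $|\dot{\hat D}|\le\theta|\tau|$, then $b\|z\|_*^2\le2N$, and finally (19) and (18):
$$\big|b\dot{\hat D}\langle z,P_2\rangle\big|\le\theta b\,\frac{b\|z\|_*^2}{1+N}\,\|P_1\|_*\|P_2\|_*\le\theta b\big(\|P_1\|_*^2+\|P_2\|_*^2\big)\le\frac{\theta}{\theta^*}\,\sigma S. \tag{24}$$

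Now set
$$V=\log(1+N)+\frac{\tilde D^2}{2\theta D},\qquad c=\sigma\Big(1-\frac\theta{\theta^*}\Big)>0 .$$
The function $V$ is locally Lipschitz, and almost everywhere
$$\dot V\le-\frac{cS}{1+N}+\frac{\tilde D}{D}\big(\tau-\operatorname{Proj}\{\tau\}\big)\le-\frac{cS}{1+N}. \tag{25}$$
Thus $V(t)\le V(0)$, which gives
$$N(t)\le e^{V(0)}-1,\qquad \tilde D(t)^2\le2\theta D\,V(0)\le 2\theta D\big(e^{V(0)}-1\big).$$
Also $V(0)\le N(0)+\tilde D(0)^2/(2\theta D)$. With $C$ from (22), estimate (20) follows with
$$R=C+2\theta\overline D,\qquad \rho=C+\frac1{2\theta\underline D}.$$

### 4.2 Uniform regulation of the states

Since $1+N\le e^{V(0)}$, integrating (25) gives
$$\int_0^\infty S(t)\,\mathrm dt\le c^{-1}V(0)e^{V(0)}<\infty .$$
We have $\xi(t)^2=z(0,t)^2\le S(t)$, and $U(t)^2\le CS(t)$ by (11). So $\xi$ and $U$ belong to $L^2(0,\infty)$. By (7), as $t\to\infty$,
$$\|w(\cdot,t)\|^2=\int_{t-1}^t\xi(s)^2\,\mathrm ds\to0,\qquad \|v(\cdot,t)\|^2=\frac1D\int_{t-D}^tU(s)^2\,\mathrm ds\to0 .$$
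Equations (10)–(11), and then (8), now give
$$|U(t)|\le C\big(\|w\|+\|v\|\big)\to0,\qquad |\xi(t)|\le|U(t-D)|+C\|w\|\to0 .$$
By (7) again, $v$ and $w$ tend to zero uniformly in $x$. So does $u=\Lambda w$, because $l$ is bounded. This proves Theorem 1. ∎

### 4.3 Well-posedness

Existence of solutions is a separate statement in [1]. We include a version of it for completeness. Section 5.2 shows that its hypothesis holds whenever the constant $L$ of [1] is finite.

**Theorem 2.** *Let Assumption 1 hold and let $a$ have bounded variation. Suppose that $u_0,v_0\in H^1$ and $\hat D(0)\in[\underline D,\overline D]$ satisfy the boundary conditions in (2) and the control law (11) at $t=0$. Then (2), (11), (17) has exactly one classical solution on $[0,\infty)$.*

We use a standard fact [10, Chapter III], applied to the normal cone of an interval. For a given integrable $\tau$ and a given initial value in $[\underline D,\overline D]$, the equation $\dot{\hat D}=\theta\operatorname{Proj}\{\tau\}$ has a unique absolutely continuous solution in that interval. Two solutions with the same initial value and inputs $\tau_1,\tau_2$ differ at time $t$ by at most $\theta\int_0^t|\tau_1-\tau_2|$.

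*Proof.* It suffices to solve on $[0,D]$ and repeat, so constants may depend on the data. On this interval (8) gives
$$\xi(Dx)=\big[T_D^{-1}(v_0-E_Dw_0)\big](x),\qquad w_0=\Lambda^{-1}u_0 .$$
By compatibility, $\xi\in H^1(-1,D)$. Thus $w$ and $u$ are already determined and have the required regularity.

Let $r$ solve $r(s)+\int_0^sa(s-y)r(y)\,\mathrm dy=a(s)$ on $[0,\overline D]$. The integral term is Lipschitz, so $r$ has bounded variation. The operator $T_\delta^{-1}$ is obtained from $T_\delta$ by replacing $a$ with $-r$. Hence (11) reads, with $\delta=\hat D(t)$,
$$U(t)=(E_\delta w)(1,t)+\delta\int_0^1r(\delta(1-y))\big[U(t+D(y-1))-(E_\delta w)(y,t)\big]\mathrm dy. \tag{26}$$

On a bounded interval, a translation or dilation of size $\varepsilon$ changes a function of bounded variation by $O(\varepsilon)$ in $L^1$. Therefore $E_\delta$ and $T_\delta^{-1}$ are Lipschitz in $\delta$ as operators on $L^2$ and on $L^\infty$. It follows that $\tau$ and the right side of (26) are Lipschitz in $(\delta,v)$ on bounded subsets of $[\underline D,\overline D]\times C[0,1]$, uniformly in $t\in[0,D]$.

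Take any continuous $\delta:[0,D]\to[\underline D,\overline D]$ with $\delta(0)=\hat D(0)$. Then (26) is a linear Volterra equation for $U$ with bounded kernel. Its solution is continuous and bounded independently of $\delta$. For two choices $\delta_1,\delta_2$, Gronwall's inequality gives
$$|U_1(t)-U_2(t)|+|\tau_1(t)-\tau_2(t)|\le C\max_{[0,t]}|\delta_1-\delta_2| .$$
Let $\delta^+$ solve the update law with the resulting $\tau$. Then
$$|\delta_1^+(t)-\delta_2^+(t)|\le C\int_0^t\max_{[0,s]}|\delta_1-\delta_2|\,\mathrm ds .$$
So an iterate of $\delta\mapsto\delta^+$ is a contraction, and there is a unique fixed point $\hat D$. It is Lipschitz because $\tau$ is bounded.

Finally, use $t+D(y-1)$ as the integration variable in the term of (26) that contains $U$. The time dependence of that term then lies in a translated and dilated kernel of bounded variation. The other terms are Lipschitz in $t$, so $U$ is Lipschitz on $[0,D]$. Since $U(0)=v_0(1)$, we have $U\in H^1(-D,D)$, and $v$ has the required regularity by (7). ∎

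## 5 Comparison with the original formulation

We read [1] with its evident misprints corrected. These are the integrands in its equations (22) and (31), the last sign in (30), the letter $u$ in place of $w$ in (39), and a missing factor $\hat D$ in (50). The denominator in its equation (53) is discussed in Section 5.3.

### 5.1 The controller and the regressors

In [1], $w=\Lambda^{-1}u$ as here, and $z$ is defined by
$$z(x)=v(x)-(\Gamma u)(x)-\delta\int_0^xq(x-y)v(y)\,\mathrm dy,\qquad(\Gamma u)(x)=\int_0^1\gamma(x,y)u(y)\,\mathrm dy,$$
with $\delta=\hat D(t)$. Tested against $u\in H^1$, the kernel equations [1, (24)–(27)] say that
$$(\Gamma u)'=\delta\,\Gamma\mathcal Au-\delta q\,u(1),\qquad(\Gamma u)(0)=u(1)-w(1).$$
By Lemma 1, the kernel $G$ of $\Gamma\Lambda$ therefore satisfies, in the weak sense,
$$G_x+\delta G_y=-\delta q(x)a(1-y),\qquad G(0,y)=a(1-y),\qquad G(x,0)=0,\qquad G(x,1)=q(x).$$
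Integration along characteristics gives
$$G(x,y)=a(1+\delta x-y)-\delta\int_0^xq(x-s)\,a(1+\delta s-y)\,\mathrm ds .$$
At $y=1$, this says that $h\mapsto h-\delta\int_0^xq(x-y)h(y)\,\mathrm dy$ is $T_\delta^{-1}$. The full formula then says that $\Gamma\Lambda=T_\delta^{-1}E_\delta$. Thus the variable $z$ of [1] is the one in (10), and its controller is (11).

Moreover, $P_1=\Gamma\mathcal Au$, which is [1, (46)] after integration by parts. By (15), $P_2=-\partial_\delta z$ at fixed $(u,v)$, which is [1, (47)].

### 5.2 The range of gains

In [1], the regressors are expanded as
$$P_1=M_1z(0)+\int_0^1M_2\,w\,\mathrm dy,\qquad P_2=\int_0^1M_3\,z\,\mathrm dy+\int_0^1M_4\,w\,\mathrm dy .$$
The threshold (18) is used there with
$$L=\max\{\overline M_1+\overline M_2,\;2\overline M_3+\overline M_4\},$$
where $\overline M_i$ is the supremum of $|M_i|$ over its domain and over the admissible estimates. By Cauchy–Schwarz,
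$$P_1(x)^2\le L^2\big(z(0)^2+\|w\|^2\big),\qquad P_2(x)^2\le L^2\big(\|z\|^2+\|w\|^2\big).$$
Since $\int_0^1(1+x)\,\mathrm dx=3/2$, this $L$ satisfies (19). So Theorem 1 covers the whole gain range of [1].

Also, $P_1(0)=\int_0^1a(1-y)w'(y)\,\mathrm dy$ shows that $M_2(0,y)=a'(1-y)$. Hence $a$ is Lipschitz on $[0,1]$ whenever this $L$ is finite. Bounded variation already suffices for (19).

**Proposition 1.** *If $a$ has bounded variation, then (19) holds for some finite $L$. This is the case if $g$ has bounded variation and $f$ is uniformly Lipschitz in its first argument.*

*Proof.* Integrate by parts, including the jump of $a$ at $s=1$ in the Stieltjes measures:
$$(E_\delta w')(x)=a(\delta x)w(1)+\int_{s>\delta x}w(1+\delta x-s)\,\mathrm da(s),$$
$$(J_\delta z')(x)=-xa(\delta x)z(0)+\frac1\delta\int_{0<s<\delta x}z\Big(x-\frac s\delta\Big)\,\mathrm d\big(sa(s)\big).$$
By Minkowski's inequality, the two integrals have $L^2$ norms at most $\delta^{-1/2}\operatorname{Var}(a)\|w\|$ and $\operatorname{Var}(sa)\|z\|$. Since $w(1)=z(0)$, (19) follows from (12).

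If $f$ is uniformly Lipschitz in its first argument, so is $F$. Then (4) shows that $a+g$ is Lipschitz on $[0,1]$, which gives the second claim. ∎

### 5.3 The normalization

Equation (53) of [1] prints $N$ in the denominator of $\tau$. The Lyapunov functional there contains $\log(1+N)$, whose derivative requires $1+N$, as in (17).

This correction is needed for the statement itself. With denominator $N$, the closed loop is invariant under $(u,v,\hat D)\mapsto(\varepsilon u,\varepsilon v,\hat D)$. Letting $\varepsilon\to0$ in (20) would force $\hat D\equiv D$ on every solution with $\hat D(0)=D$. That fails whenever $\underline D<D<\overline D$ and $\tau(0)\ne0$.

The conclusions about $u$ and $v$ hold under the literal reading as well, for solutions with $N>0$. Indeed, the computation of Section 4.1 with $\log N$ in place of $\log(1+N)$ gives $\dot V\le-cS/N\le-c/\max\{1,b\}$. Hence
$$N(t)\le N(0)\exp\Big(\frac{\tilde D(0)^2}{2\theta D}-\frac{ct}{\max\{1,b\}}\Big).$$
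By (22), $\|u\|^2+\|v\|^2$ then obeys a bound of the form (20) and tends to zero. The last lines of Section 4.2 give (21).

## 6 Conclusion

The stability and regulation theorem of [1], with the update law normalized by $1+N$, follows from one explicit change of variables and one $L^2$ Lyapunov inequality, for the full gain range stated there. Higher-order estimates are unnecessary because $w$ and $v$ are exact translates of two scalar signals, however the delay estimate varies. The same regulation argument may be useful in other adaptive transport systems whose boundary inputs are bounded by the $L^2$ norm of the state.
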